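# Optimal Dynamic Regret of Distributed Online Projection-Free Convex Optimization at Constant Average Cost per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed online convex optimization over a time-varying directed network, with the constraint set accessed through a linear oracle. For horizon $T$ and function variation $H_T$, the multiple Frank-Wolfe method of Zhang, Shi, Zhang and Yuan has dynamic regret $\mathcal O(T^{1-\gamma}+H_T)$ and uses $\mathcal O(T^{1+\gamma})$ oracle calls and communication steps. We show that this trade-off disappears in every fixed dimension. A deterministic algorithm attains the optimal regret $\mathcal O(1+H_T)$ with $\mathcal O(T)$ linear oracle calls, first-order queries and communication steps, of which only $\mathcal O(\log\log t)$ fall in round $t$. It needs no smoothness, no strong convexity, and no knowledge of $T$ or $H_T$. Its regret bound is dimension-free, and its costs are polynomial in the dimension $d$. We also prove lower bounds for randomized algorithms on smooth losses. For a fixed number of agents, the total number of first-order queries is optimal up to a factor $\log d$. If, in addition, $d$ is fixed, every round is limited to $K$ operations, and $H_T\le H$, then the minimax regret is $\Theta\big(H+H\log\log(T/H)/K\big)$.

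## I. Introduction

In distributed online convex optimization, $n$ agents repeatedly choose points of a compact convex set $X\subset\mathbb R^d$. After the choices of round $t$, agent $i$ receives a private convex loss $f_{i,t}$. The network faces the problem

$$\min_{x_1,\dots,x_T\in X}\ \sum_{t=1}^T F_t(x_t),\qquad F_t=\sum_{i=1}^n f_{i,t}.\tag{1}$$

The decisions $x_{j,t}$ of agent $j$ are judged by the dynamic regret

$$\mathbf{Regret}_d^j(T)=\sum_{t=1}^T\Big[F_t(x_{j,t})-\min_{x\in X}F_t(x)\Big].\tag{2}$$

Following [2], the movement of the environment is measured by the function variation

$$H_T=\sum_{t=1}^{T-1}\max_{i}\max_{x\in X}|f_{i,t+1}(x)-f_{i,t}(x)|.\tag{3}$$

Projection-free methods access $X$ only through a *linear oracle*, which returns a minimizer over $X$ of a given linear function.

Our starting point is the distributed online multiple Frank-Wolfe (DOMFW) algorithm of Zhang, Shi, Zhang and Yuan [1]. In round $t$, each agent makes $K_t$ gradient evaluations, $K_t$ linear oracle calls and $2K_t$ communication steps. Their Theorem 1 states that, under Assumptions 1–4 below, for nondecreasing integers $K_t\ge2$ and $T\ge2$,

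$$\mathbf{Regret}_d^j(T)\le E_1+E_2H_T+E_3\sum_{t=1}^T\frac1{K_t}.\tag{4}$$

The constants do not depend on $T$. They satisfy $E_1\ge nL_XM/(1-e^{-1})$ and $E_2\ge 2n/(1-e^{-1})$, where $L_X$ is the Lipschitz constant and $M$ bounds the diameter of $X$. To obtain regret $\mathcal O(1+H_T)$ from (4), one needs on the order of $T^2/(1+H_T)$ inner iterations in total. This paper removes the last term of (4) at a total cost linear in $T$.

**Table I. Dynamic regret with a linear oracle.** All losses are convex.

| Reference | Further conditions | Setting | Linear oracle calls | Regret |
|---|---|---|---|---|
| Kalhan et al. [4] | Smooth | Centralized | $\mathcal O(T^{3/2})$ | $\mathcal O(\sqrt T+H_T)$ |
| Wan et al. [5] | Smooth | Centralized | $\mathcal O(T)$ | $\mathcal O(\sqrt{T(1+H_T)})$ |
| Wan et al. [5] | Smooth, strongly convex, interior minimizers | Centralized | $\mathcal O(T)$ | $\mathcal O(1+H_T)$ |
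| Zhang et al. [6] | Smooth; $T,H_T$ known | Distributed | $\mathcal O(T)$ | $\mathcal O(\sqrt{T(1+H_T)}+D_T)$ |
| Zhang et al. [1] | Smooth | Distributed | $\mathcal O(T^{1+\gamma})$ | $\mathcal O(T^{1-\gamma}+H_T)$ |
| Zhang et al. [1] | Smooth; $T,H_T$ known | Distributed | $\mathcal O(T^2/(1+H_T))$ | $\mathcal O(1+H_T)$ |
| **This work** | Lipschitz | Distributed | $\mathcal O(d^2\log^2(2d)\,T)$ | $\mathcal O(1+H_T)$ |

### A. Related Work

Online Frank-Wolfe methods go back to Hazan and Kale [3], and Kalhan et al. [4] studied their dynamic regret. Wan, Zhang and Song [5] obtained $\mathcal O(\sqrt{T(1+H_T)})$ with one call per round. They reached $\mathcal O(1+H_T)$ for smooth, strongly convex losses whose minimizers stay away from the boundary. In the distributed setting, the single-iteration method of [6] pays an additional gradient variation $D_T$, which the inner loop of [1] removes.

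Two recent works address neighboring questions. Kamijima, Marumo and Takeda [7] track a time-varying convex objective by accelerated proximal steps, with asymptotic error $\mathcal O(\delta^{2/3})$ for temporal variability $\delta$. Aggarwal [8] determines the dimension-free trade-off between linear oracle calls and static regret.

There is also a natural baseline in fixed dimension. Playing a minimizer of the previous loss has regret $\mathcal O(1+H_T)$ [9], and the ellipsoid method [10] approximates that minimizer with $\mathrm{poly}(d,\log t)$ calls in round $t$. However, minimizing a convex function from scratch to accuracy $\epsilon$ requires $\Omega(\log(1/\epsilon))$ queries [11]. We reduce the dependence on $t$ to a constant on average and to $\log\log t$ in the worst round.

Our construction uses several classical tools:

- the center-of-gravity method [12]–[14], and the passage from optimization to separation by polarity [10];
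- the rounding of convex bodies by simplices [15]–[17];
- backtracking [18] and doubling search [19];
- normalization by a transmitted weight, as in push-sum [20];
- nested hard instances and local smoothing for lower bounds [11], [21], [22].

### B. Motivations and Challenges

The last term of (4) is paid even when the losses hardly change. To avoid it cheaply, an algorithm must reuse what it has learned about earlier losses. Three obstacles arise.

- Without strong convexity, a tiny change of the loss can move its minimizer across $X$. The stable objects are the sublevel sets whose height exceeds the change.
- The size of the change is unknown, so sublevel sets of many heights must be stored. Slow drift makes all of them obsolete, while only a few can be refreshed per round.
- A small sublevel set may lie against the boundary of $X$. Feasibility near it must be decided with a number of linear oracle calls that does not grow as the set shrinks.

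### C. Contributions

(i) We propose the distributed online level-set tracking (DOLT) algorithm and prove

$$\mathbf{Regret}_d^j(T)\le 1.2\,nL_XM+2.4\,nH_T .$$

This is (4) with its last term deleted and with smaller constants, and it holds without smoothness. The variation $H_T$ can also be replaced by the variation of the average loss.

(ii) For fixed $d$ and $n$, DOLT has total cost $\mathcal O(T)$ and cost $\mathcal O(\log\log t)$ in round $t$. In particular, the term $T^{1-\gamma}$ in [1] can be removed within the budgets $K_t=\lceil\varepsilon t^\gamma\rceil+1$ used there, for every $\gamma>0$.

(iii) We show that optimal regret requires $\Omega(dT)$ first-order queries on long horizons. We also determine the minimax regret under a strict per-round limit, where a doubly logarithmic factor is unavoidable.

### D. Organization and Notations

Section II gives the model and the algorithm. Section III contains the upper and lower bounds, and Section IV concludes. The appendices contain the geometric proofs and the hard instances.

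**Notation.** Norms are Euclidean, and $\mathcal O(\cdot)$ hides absolute constants unless other parameters are said to be fixed. We put

$$B=L_XM,\qquad \bar F_t=F_t/n,\qquad \tilde d=d\ln(2d),\qquad \Lambda(s)=\ln\ln(s+15).$$

For a function $f$ on $X$, let $\operatorname{osc}f=\max_Xf-\min_Xf$ and

$$S_\lambda(f)=\{x\in X: f(x)\le \min\nolimits_Xf+\lambda\}.$$

For a simplex $\Sigma$ with centroid $c$, its dilate is $\Sigma[a]=c+a(\Sigma-c)$. The polar of a set $Y$ is $Y^\circ=\{y:\langle y,x\rangle\le1\ \forall x\in Y\}$.

## II. Problem Formulation

### A. The Optimization Problem and Some Assumptions

In round $t$, the agents communicate over a directed graph $\mathcal G_t$ with weight matrix $A_t$. In one *communication step*, each agent forms the $A_t$-weighted average of the vectors sent by its in-neighbors and itself. A *first-order query* at $x\in X$ returns $f_{i,t}(x)$ and a subgradient of $f_{i,t}$ at $x$. Queries to $f_{i,t}$ are made after the decisions of round $t$. Each agent knows $n$ and its own index.

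**Assumption 1.** Every $\mathcal G_t$ is strongly connected. The matrix $A_t$ is doubly stochastic. It is positive exactly on the edges and the diagonal, and its positive entries exceed a fixed $\zeta>0$.

**Assumption 2.** The set $X$ is compact and convex, with diameter at most a known $M$.

**Assumption 3.** Every $f_{i,t}$ is convex and $L_X$-Lipschitz on $X$, with $L_X$ known.

**Assumption 4.** Every $f_{i,t}$ has a $G_X$-Lipschitz gradient on $X$.

These are the conditions of [1]. DOLT does not need Assumption 4, and our lower bounds hold even when it is imposed.

We measure change by

$$V_{s,t}=\sum_{\tau=s}^{t-1}\operatorname{osc}(\bar F_{\tau+1}-\bar F_\tau),\qquad V_T=V_{1,T}\le 2H_T.\tag{5}$$

When the local changes cancel, $V_T$ can be zero while $H_T$ grows linearly.

Appendix A shows how to find the affine hull of $X$ with $2d$ linear oracle calls. We work inside that hull, so we may assume that $X$ has nonempty interior and $d\ge1$.

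### B. Algorithm DOLT

Set $\rho=17d^2$ and $R=32d\rho$. A *chart* is a pair $\mathsf C=(\Sigma,\Pi)$ of $d$-dimensional simplices such that

$$\Sigma\subseteq X,\qquad \Pi\subseteq (X-c)^\circ\subseteq\Pi[\rho],\tag{6}$$

where $c$ is the centroid of $\Sigma$. We call $c$ the center of the chart. The chart *fits* $(f,\lambda)$ if

$$\Sigma\subseteq S_\lambda(f)\subseteq\Sigma[R].\tag{7}$$

Thus $\Sigma$ describes a sublevel set, and $\Pi$ describes the shape of $X$ as seen from that set.

The subroutine $\mathrm{Refit}(\mathsf C,f,\lambda)$, specified in Appendix C, either fails or returns a chart that fits $(f,\lambda)$. It is guaranteed to succeed if $\mathsf C$ fits a nearby function at a comparable height.

The algorithm stores charts $\mathsf C_0,\dots,\mathsf C_{k_t}$ for the heights $\lambda_k=4^{-k}B$. We call $k_t$ the *depth*. To *renew* level $k\ge1$ in round $t$ means to call $\mathrm{Refit}(\mathsf C_k,\bar F_t,\lambda_k)$ and, on success, overwrite $\mathsf C_k$. Since $S_{\lambda_0}(\bar F_t)=X$, the chart $\mathsf C_0$ never changes, and its renewal always counts as a success.

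Agent 1 stores the charts and calls the linear oracle. Queries to $\bar F_t$ are answered by the network, as in Lemma 1.

> **Algorithm 1 (DOLT).**
>
> **Initialize.** Choose any $x_{i,1}\in X$. Build $\mathsf C_0$ by Lemma 2. Set $k_0=0$ and all counters $\nu_k=0$. Let $J_t=\lceil\log_2(t+1)\rceil$.
>
> **For** $t=1,2,\dots$, after the decisions $x_{i,t}$ are committed:
>
> 1. Put $k=k_{t-1}$ and increase $\nu_k$ by one. Let $2^p$ be the largest power of two dividing $\nu_k$. Renew levels $k$ and $\max\{k-p,0\}$.
> 2. *Advance.* If both renewals succeed, set $k_t=\min\{k+1,J_t\}$. If $k_t=k+1$, write $\mathsf C_{k+1}=\mathrm{Refit}(\mathsf C_k,\bar F_t,\lambda_{k+1})$.
> 3. *Retreat.* Otherwise, let $b$ be the smallest level that failed. Renew $\max\{b-2^q,0\}$ for $q=0,1,\dots$ until a renewal succeeds. Bisect between that level and the last failed level by further renewals, keeping one successful and one failed endpoint, until they are adjacent. Let $k_t$ be the successful endpoint, and discard all charts of larger index.
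> 4. Starting from a copy of $\mathsf C_{k_t}$, apply Refit to $\bar F_t$ successively at heights $\lambda_{k_t+1},\lambda_{k_t+2},\lambda_{k_t+3}$. Broadcast the center of the resulting chart as every agent's decision $x_{i,t+1}$.

The counters ensure that level $k-p$ is renewed once in every $2^{p+1}$ visits to depth $k$. Its height is $4^p\lambda_k$, so the error accumulated between two renewals is at most a constant times that height. A failed renewal then certifies enough variation to pay for this error.

## III. The Convergence Analysis

### A. Preliminaries

Let $\Sigma$ have vertices $v_0,\dots,v_d$, centroid $c$, and barycentric coordinates $\beta_0,\dots,\beta_d$. Then

$$\Sigma[a]=\Big\{x:\beta_i(x)\ge\tfrac{1-a}{d+1}\ \forall i\Big\},\qquad -(\Sigma-c)\subseteq d(\Sigma-c).\tag{8}$$

The inclusion follows from $-(v_i-c)=\sum_{l\ne i}(v_l-c)$. It implies, for $s\ge1$,

$$u,u'\in\Sigma[a]\ \Longrightarrow\ su-(s-1)u'\in\Sigma[2dsa].\tag{9}$$

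Consider a convex function on any compact convex set, with minimizer $x^*$ and sublevel sets $S_\mu$. Convexity gives

$$S_{s\mu}\subseteq x^*+s(S_\mu-x^*).\tag{10}$$

Combining (9) and (10),

$$S_\mu\subseteq\Sigma[a]\ \Longrightarrow\ S_{s\mu}\subseteq\Sigma[2dsa].\tag{11}$$

We also use Grünbaum's theorem [14]: each side of a hyperplane through the centroid of a convex body contains at least a fraction $1/e$ of its volume.

### B. Main Convergence Results

**Lemma 1 (Exact communication).** Under Assumption 1, an agent can deliver a vector exactly to all agents in $n-1$ communication steps. Agent 1 can therefore make a first-order query to $\bar F_t$ using one local query per agent and at most $n^2$ steps, with messages of at most $d+2$ numbers.

*Proof.* To send $z$, the sender starts with $(z,1)$ and all other agents start with zero. After each step, agent $i$ holds $\omega_i(z,1)$ for some $\omega_i\ge0$. The set $\{i:\omega_i>0\}$ loses no member, because the diagonal is positive. By strong connectivity, it gains a member in every step until it contains all agents. Each agent then divides by its last coordinate.

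A query takes $n$ such broadcasts: one for the point and $n-1$ for the replies. $\square$

**Lemma 2 (Initial chart).** With $\mathcal O(d\tilde d)$ linear oracle calls, one can construct a chart with $X\subseteq\Sigma[R]$. This chart fits $(\bar F_t,\lambda_0)$ for every $t$.

*Proof.* See Appendix A.

**Lemma 3 (Refitting).** Let $\mathsf C$ be any chart, let $f$ be convex and Lipschitz on $X$, and let $\lambda>0$. The procedure $\mathrm{Refit}(\mathsf C,f,\lambda)$ makes $\mathcal O(\tilde d)$ first-order queries, all in $X$, and $\mathcal O(\tilde d^2)$ linear oracle calls. Moreover:

(a) If it does not fail, it returns a chart that fits $(f,\lambda)$.

(b) It does not fail if $\mathsf C$ fits $(\tilde f,\tilde\lambda)$ for a convex Lipschitz $\tilde f$ with $\lambda\le\tilde\lambda\le4\lambda$ and $\operatorname{osc}(f-\tilde f)\le\lambda$.

*Proof.* See Appendices B and C.

The cost in Lemma 3 does not depend on $\lambda$. By part (b) with $\tilde f=f$, the calls in steps 2 and 4 of Algorithm 1 always succeed. Hence $\mathsf C_{k_t}$ fits $(\bar F_t,\lambda_{k_t})$ at the end of every round.

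**Lemma 4 (Accumulated heights).** Run Algorithm 1 with any nondecreasing integers $J_t\ge0$. Then

$$\sum_{t=1}^T\lambda_{k_t}\le\frac{32}3V_T+\frac B3+\frac43\sum_{t=1}^T\lambda_{J_t}.\tag{12}$$

*Proof.* Consider a retreat in round $t$. Level $l=k_t+1$ failed in this round. Let $s$ be the round in which $\mathsf C_l$ was last written, so that it fits $(\bar F_s,\lambda_l)$. Lemma 3(b) gives $s<t$ and

$$V_{s,t}\ge\operatorname{osc}(\bar F_t-\bar F_s)>\lambda_l.\tag{13}$$

This chart survived until round $t$, so $k_\tau\ge l$ for $s\le\tau<t$. No round strictly between $s$ and $t$ attempted to renew level $l$. Indeed, a success would have overwritten the chart. A failure would have discarded it, because a retreat ends at an index smaller than every level that failed in that round.

Fix $p\ge0$. The rounds that start at depth $l+p$ see consecutive values of $\nu_{l+p}$. Among any $2^{p+1}$ consecutive integers, one is an odd multiple of $2^p$, and that value triggers a renewal of level $l$. Therefore at most $2^{p+1}-1$ rounds strictly between $s$ and $t$ start at depth $l+p$. Including round $t$, we obtain

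$$\sum_{\tau=s+1}^t\lambda_{k_{\tau-1}}\le\sum_{p\ge0}2^{p+1}4^{-p}\lambda_l=4\lambda_l .$$

Since $\lambda_{k_t}=4\lambda_l$, inequality (13) yields

$$\sum_{\tau=s+1}^t\lambda_{k_\tau}\le8\lambda_l\le 8V_{s,t}.\tag{14}$$

Take the last retreat up to time $T$ and its interval $(s,t]$. Next take the last retreat at or before $s$, and continue backwards. These intervals are disjoint and contain all retreat rounds. By (14), the retreat rounds contribute at most $8V_T$ to the sum $\mathcal S=\sum_{t\le T}\lambda_{k_t}$.

In an advance round, $\lambda_{k_t}\le\lambda_{k_{t-1}}/4+\lambda_{J_t}$. Consequently,

$$\mathcal S\le 8V_T+\frac{B+\mathcal S}4+\sum_{t\le T}\lambda_{J_t},$$

which rearranges to (12). $\square$

**Theorem 1.** Suppose Assumptions 1–3 hold. For every $T\ge1$ and every agent $j$, Algorithm 1 satisfies

$$\mathbf{Regret}_d^j(T)\le1.2\,n\,(L_XM+V_T)\le1.2\,nL_XM+2.4\,nH_T.\tag{15}$$

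Its costs are as follows.

| Resource | Rounds $1,\dots,T$ together | Round $t$ alone |
|---|---|---|
| First-order queries per agent | $\mathcal O(\tilde d\,T)$ | $\mathcal O(\tilde d\,\Lambda(t))$ |
| Linear oracle calls in the network | $\mathcal O(\tilde d^2T)$ | $\mathcal O(\tilde d^2\Lambda(t))$ |
| Communication steps | $\mathcal O(n^2\tilde d\,T)$ | $\mathcal O(n^2\tilde d\,\Lambda(t))$ |

*Proof.* The first round contributes at most $nB$ to the regret. Step 4 places $x_{j,t+1}$ in the sublevel set of $\bar F_t$ of height $\lambda_{k_t}/64$. Thus

$$\bar F_{t+1}(x_{j,t+1})-\min_X\bar F_{t+1}\le\frac{\lambda_{k_t}}{64}+\operatorname{osc}(\bar F_{t+1}-\bar F_t).$$

We have $\sum_t\lambda_{J_t}\le B\sum_{t\ge1}(t+1)^{-2}<0.65B$. Lemma 4 now gives

$$\frac1n\mathbf{Regret}_d^j(T)\le B+V_T+\frac1{64}\Big(\frac{32}3V_T+1.2B\Big)\le1.2(B+V_T).$$

For the costs, put $u_t=\max\{k_{t-1}-k_t,0\}$. An advance round calls Refit at most six times. In a retreat, suppose the doubling search stops at exponent $q$. The search and the bisection then use at most $2q+1$ calls, and $u_t>2^{q-1}$. In either case, round $t$ makes at most

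$$8+2\log_2(1+u_t)\tag{16}$$

calls to Refit.

Since $u_t\le J_t$, the number (16) is $\mathcal O(\Lambda(t))$. The depth starts at zero and increases by at most one per round, so $\sum_{t\le T}u_t\le T$. Since $\log_2(1+u)\le u$ for integers $u\ge0$, the sum of (16) over all rounds is at most $10T$.

Lemmas 1–3 convert these counts into the table, with initialization charged to round 1. $\square$

### C. Discussions

We first compare with (4) under identical per-round budgets. Choose an absolute constant $C$ such that

$$K_t^*=C(\tilde d^2+n^2\tilde d)\Lambda(t)$$

bounds each of the three costs of round $t$ in Theorem 1.

**Corollary 1.** Suppose Assumptions 1–4 hold, and let $K_t\ge2$ be nondecreasing integers. Put

$$t_0=\sup\big(\{2\}\cup\{t:K_t<K_t^*\}\big).$$

Within the per-round budgets of DOMFW, one can guarantee for all $T\ge2$ that

$$\mathbf{Regret}_d^j(T)\le2E_1+E_2H_T+E_3\sum_{t=1}^{\min\{T,t_0\}}\frac1{K_t}.\tag{17}$$

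For $K_t=\lceil\varepsilon t^\gamma\rceil+1$ with $\varepsilon,\gamma>0$, the last term is bounded independently of $T$.

*Proof.* Run DOMFW through round $t_0$ and then start DOLT, which respects the budgets from that point on. Apply (4) to the first part and (15) to the second. The variations of the two parts sum to at most $H_T$. Also $1.2nB\le E_1$ and $2.4n\le E_2$, which gives (17). For polynomially growing $K_t$, the number $t_0$ is finite. $\square$

The next result covers budgets that are too small for one update per round. Here an agent may keep one earlier loss and query it later.

**Corollary 2.** Fix $d,n,L_X,M$, and suppose Assumptions 1–3 hold. Let an integer $K\ge1$ and $1\le H\le T$ be given. There is an algorithm that uses at most $K$ first-order queries per agent, $K$ linear oracle calls and $K$ communication steps in every round, and that satisfies

$$\mathbf{Regret}_d^j(T)=\mathcal O\Big(H+\frac{H\,\Lambda(T/H)}K\Big)\quad\text{whenever } H_T\le H.\tag{18}$$

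If only $T$ is known, the bound $\mathcal O\big((1+H_T)(1+\Lambda(T)/K)\big)$ is attainable.

*Proof.* Use the constant cap $J_t=J=\lceil\log_4(T/H)\rceil$. By (16), one update takes $\mathcal O(\ln(2+J))$ operations. It therefore fits in an epoch of $w=\mathcal O(1+\Lambda(T/H)/K)$ rounds.

In each epoch, perform one update on the losses of its first round, and play the result throughout the next epoch. Lemma 1 remains valid when the graph changes during a broadcast. The variation of the subsampled losses is at most $V_T$.

The first epoch costs at most $nwB$. Every later decision uses a loss fewer than $2w$ rounds old, so the delay costs at most $2nwV_T$ in total. Lemma 4, applied to the at most $T/w$ updates that are used, gives

$$\frac1n\mathbf{Regret}_d^j(T)\le wB+2wV_T+w\Big(\frac{32}3V_T+\frac B3\Big)+\frac43T\lambda_J.$$

Since $T\lambda_J\le BH$, this proves (18). For the last statement, take $J=\lceil\log_4T\rceil$. $\square$

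**Remark 1 (Scope).** DOMFW uses gradients only, and its operation counts do not depend on $d$. DOLT is a cutting-plane method that also uses loss values. At regret $\mathcal O(1+H_T)$, its bound on linear oracle calls is smaller once $T/(1+H_T)$ exceeds a constant times $\tilde d^2$. For shorter horizons we claim no saving. All results assume exact real arithmetic, and we report no experiments.

**Remark 2 (Arithmetic cost).** Theorem 1 counts oracle calls and messages, but not the work of computing centroids. That work can be avoided by using ellipsoids.

Let $E$ be an ellipsoid with center $z$, and let a hyperplane meet $z+(E-z)/(2d)$. Then the part of $E$ on either side lies in an explicitly computable ellipsoid of volume at most $e^{-c/d}\operatorname{vol}E$, for an absolute $c>0$ [10, Sec. 3.3].

In Appendices B and C, replace each localization body by such an enclosing ellipsoid and each centroid by its center. Reject points outside the window $W$ by a facet of $W$. Each cutting loop then becomes $\mathcal O(d)$ times longer. A call to Refit uses $\mathcal O(d\tilde d)$ queries, $\mathcal O(d^2\tilde d^2)$ linear oracle calls and $\mathrm{poly}(d)$ arithmetic operations. The regret bound and the dependence on $T$ are unchanged.

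### D. The Trade-off Between Regret Bound and Cost

The following lower bounds allow any randomized algorithm that knows $X$, $T$ and $H$. Communication and computation are free, and any revealed loss may be queried. Every evaluation of a loss counts as a query.

**Theorem 2.** Let $L_X=G_X=M=1$ and $1\le H\le T$. There is an absolute constant $c>0$ with the following property. For all $n,d\ge1$, every agent $j$, and every algorithm as in (a) or (b), there is an instance in $\mathbb R^d$, fixed in advance, that satisfies Assumptions 2–4 and $H_T\le H$ and on which the stated bound holds.

(a) If the network makes at most $N\ge1$ first-order queries in total, then

$$\mathbb E\,\mathbf{Regret}_d^j(T)\ge cn\min\Big\{\frac T{d^2},\ H\max\Big\{1,\frac{dT}N\Big\}\Big\}.\tag{19}$$

(b) If the network makes at most $K\ge1$ first-order queries in each round, then

$$\mathbb E\,\mathbf{Regret}_d^j(T)\ge cnH\Big(1+\frac{\Lambda(T/H)}K\Big).\tag{20}$$

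*Proof.* See Appendices D and E.

Suppose $T/H$ is large compared with $d^2$. By (19), regret $\mathcal O(nH)$ then requires $\Omega(dT)$ queries. Thus a dependence on $d$ is necessary in Theorem 1, even for smooth losses. For fixed $n$, its total query count is optimal up to the factor $\ln(2d)$.

For fixed $d$ and $n$, (20) matches (18). It also shows that the doubly logarithmic peak cost in Theorem 1 cannot be lowered. Table II summarizes these conclusions.

**Table II. Regret for fixed $d,n$ and $H_T\le H$, where $1\le H\le T$.** The constant $C$ is sufficiently large.

| Operations per round | Bound given by (4) | Minimax regret |
|---|---|---|
| $\lceil\varepsilon t^\gamma\rceil+1$, $0<\gamma<1$ | $\mathcal O(T^{1-\gamma}+H)$ | $\Theta(H)$ |
| $C\Lambda(t)$ | $\mathcal O(T/\Lambda(T)+H)$ | $\Theta(H)$ |
| $C$ on average | $\mathcal O(T)$ | $\Theta(H)$ |
| At most $K$ in every round | $\mathcal O(T/K+H)$ | $\Theta(H+H\Lambda(T/H)/K)$ |

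## IV. Conclusions

In fixed dimension, distributed projection-free optimization attains the optimal dynamic regret $\mathcal O(1+H_T)$ at constant average cost per round, for arbitrary Lipschitz convex losses. Under a strict per-round limit, a doubly logarithmic number of operations is necessary and sufficient. Our lower bounds concern first-order queries. The optimal numbers of linear oracle calls and communication steps, taken separately, are not determined here.

## Appendix A. Proof of Lemma 2

*Affine hull.* Maintain a list of linearly independent vectors, each parallel or orthogonal to the affine hull of $X$. Choose $a\ne0$ orthogonal to the list, and find a maximizer and a minimizer of $\langle a,\cdot\rangle$ on $X$. Append their difference if their values differ, and append $a$ otherwise. After $d$ repetitions the list is a basis. Its parallel members span the direction space of $X$. From now on, assume $X$ is full-dimensional.

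*A first simplex.* Take $v_0\in X$. For $k=1,\dots,d$, choose $a_k\ne0$ orthogonal to $v_l-v_0$ for all $l<k$. With two calls, find $v_k\in X$ maximizing $|\langle a_k,x-v_0\rangle|$, and call the maximum $w_k>0$. Let $\Sigma=\operatorname{conv}\{v_0,\dots,v_d\}$.

The matrix $[\langle a_k,v_l-v_0\rangle]$ is triangular. The parallelepiped $\{x:|\langle a_k,x-v_0\rangle|\le w_k\ \forall k\}$ contains $X$, and its volume is therefore

$$\frac{2^d\prod_kw_k}{|\det(a_1,\dots,a_d)|}=2^dd!\operatorname{vol}\Sigma .$$

*Improvement.* With $2(d+1)$ calls, test whether some $x\in X$ has $|\beta_i(x)|>2$ for some $i$. If so, replace $v_i$ by $x$, which more than doubles the volume. This happens at most $\log_2(2^dd!)=\mathcal O(\tilde d)$ times. At the end, (8) gives $X\subseteq\Sigma[2d+3]$.

The polar $(\Sigma-c)^\circ$ is a simplex with centroid zero. Hence $\Pi=(\Sigma-c)^\circ/(2d+3)$ satisfies

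$$\Pi\subseteq(X-c)^\circ\subseteq\Pi[2d+3].$$

Finally, $2d+3\le\rho\le R$. $\square$

## Appendix B. Two Geometric Subroutines

To *cut* a body at $x$ with $g\ne0$ means to intersect it with $\{u:\langle g,u-x\rangle\le0\}$.

**Lemma 5 (Rounding).** Let $G\subseteq G^+$ be convex bodies. Suppose we are given a convex body $O\supseteq G$ and a simplex $\Sigma\subseteq G^+$. Suppose a probe at $x\in O$ either certifies $x\in G^+$ or supplies a cut at $x$ that retains $G$. Then

$$\mathcal O\Big(1+\ln\frac{\operatorname{vol}O}{\operatorname{vol}G}+\ln\frac{\operatorname{vol}G^+}{\operatorname{vol}\Sigma}\Big)$$

probes suffice to find a simplex $\Sigma^+\subseteq G^+$ with $G\subseteq\Sigma^+[\rho]$.

*Proof.* We update $O$ and $\Sigma$ repeatedly. If all barycentric coordinates of $\Sigma$ are at least $-8d$ on $O$, stop. By (8), $G\subseteq O\subseteq\Sigma[1+8d(d+1)]\subseteq\Sigma[\rho]$.

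Otherwise, choose $v\in O$ and $i$ with $\beta_i(v)<-8d$. Let $z$ be the centroid of $O$, and put $z'=z+(v-z)/(2d)$. Since

$$\beta_i(v)=2d\,\beta_i(z')-(2d-1)\beta_i(z),$$

one of $z,z'$ has $|\beta_i|>2$. Probe both points. If both are certified, replace vertex $i$ by that point. The simplex stays in $G^+$, and its volume more than doubles.

If a probe supplies a cut, apply it to $O$. The point $z'$ is the centroid of $(1-\frac1{2d})O+\frac1{2d}v$, a subset of $O$ with at least half its volume. By Grünbaum's theorem, a cut at either point removes at least a fraction $1/(2e)$ of $O$.

The inclusions $G\subseteq O$ and $\Sigma\subseteq G^+$ bound the numbers of updates of the two kinds. $\square$

For $c\in\operatorname{int}X$, one linear oracle call gives an exact probe for $(X-c)^\circ$. Given $y$, find $v\in X$ maximizing $\langle y,v\rangle$. If $\langle y,v-c\rangle\le1$, then $y$ lies in the polar. Otherwise, cutting at $y$ with $v-c$ retains the polar.

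**Lemma 6 (Feasibility test).** Let $(\Sigma,\Pi)$ be a chart with center $0$. Let $r\ge1$, $0<\eta\le1/2$ and $x\in\Sigma[r]$. With $\mathcal O(d\ln(2dr/\eta))$ linear oracle calls, one can either find a cut at $x$ that retains $X$ or certify that $(1-\eta)x\in X$.

*Proof.* Assume $x\ne0$. Put $Q=X^\circ$ and $Z=\{y\in Q:\langle y,x\rangle\ge1\}$. Any $y\in Z$ supplies the required cut.

Search for such a point by the center-of-gravity method, starting from $\Pi[\rho]$. At the centroid $y$, cut with $-x$ if $\langle y,x\rangle<1$, and use the probe for $Q$ otherwise. Each step either finds a point of $Z$, or retains $Z$ and multiplies the volume by at most $1-1/e$.

Suppose $(1-\eta)x\notin X$. By separation, some $y_0\in Q$ has $\langle y_0,x\rangle\ge1+\eta$. By (8), $-x/(dr)\in\Sigma\subseteq X$, so $\langle y,x\rangle\ge-dr$ for all $y\in Q$. With $s=\eta/(2+dr)$, it follows that $(1-s)y_0+sQ\subseteq Z$. Hence

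$$\operatorname{vol}Z\ge(s/\rho)^d\operatorname{vol}\Pi[\rho].$$

Stop after the least number $m$ of steps with $(1-1/e)^m<(s/\rho)^d$. If no point of $Z$ has been found, the displayed inequality is impossible, and so $(1-\eta)x\in X$. $\square$

## Appendix C. The Procedure Refit and Proof of Lemma 3

Translate the center of $\mathsf C=(\Sigma,\Pi)$ to the origin. Put

$$r=9d^2R^2,\qquad \eta=\frac1{80dr},\qquad W=\Sigma[r],\qquad X_0=X\cap W .$$

Let $x_0$ minimize $f$ on $X_0$, with value $f_0$. Write $S^0_\mu=\{x\in X_0:f(x)\le f_0+\mu\}$. Both $r$ and $1/\eta$ are polynomial in $d$, so each use of Lemma 6 costs $\mathcal O(\tilde d)$ calls.

**Step 1: entry check.** Query $f$ at $0$ and at the vertices of $\Sigma$. Fail if some vertex has value above $f(0)+5\lambda$.

Otherwise, $f\le f(0)+5\lambda$ on $\Sigma$. The point $-x_0/(dr)$ lies in $\Sigma$, so convexity gives $(1+dr)f(0)\le f_0+dr(f(0)+5\lambda)$. Therefore

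$$f\le f_0+10dr\lambda=f_0+\frac\lambda{8\eta}\quad\text{on }\Sigma.\tag{21}$$

Define

$$X^+=\{x\in W:(1-\eta)x\in X\},\qquad h(x)=f((1-\eta)x),\qquad G=S^0_{\lambda/8}.$$

Then $X_0\subseteq X^+$ and $(1-\eta)X^+\subseteq X_0$. The function $h$ is convex on $X^+$ and satisfies $h\ge f_0$ there. From (21) and convexity,

$$h\le f_0+\lambda/4\ \text{ on }G,\qquad (1-\eta)x_0+\eta\Sigma\subseteq G.\tag{22}$$

In particular, $\operatorname{vol}G\ge(\eta/r)^d\operatorname{vol}W$.

For $x\in W$, Lemma 6 either supplies a cut that retains $G$ or certifies $x\in X^+$. In the second case, one feasible query to $f$ gives the value and a subgradient of $h$ at $x$.

**Step 2: estimating the minimum.** Run the center-of-gravity method from $W$. At each centroid, apply Lemma 6. Use its cut if it supplies one, and otherwise query $h$ and cut with the subgradient. Stop when a zero subgradient occurs or the volume falls below $(\eta/r)^d\operatorname{vol}W$. This takes $\mathcal O(\tilde d)$ steps.

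A zero subgradient identifies a minimizer of $h$. In the other case, some point of $G$ was removed. Only a subgradient cut can remove it, and that cut was made at a point with a smaller value of $h$. In both cases, the best queried point $\bar x\in X^+$ satisfies, by (22),

$$f_0\le h(\bar x)\le f_0+\lambda/4.\tag{23}$$

**Step 3: the new simplex.** Put $G^+=\{x\in X^+:h(x)\le h(\bar x)+\lambda/2\}$. By (22) and (23), $G\subseteq G^+$.

To probe $x\in W$, first apply Lemma 6. If it certifies $x\in X^+$, query $h$. Either the value certifies $x\in G^+$, or the subgradient is nonzero and gives a cut that retains $G$.

The bound (21) also holds for $h$ on $\Sigma$. Hence $G^+$ contains the known simplex $(1-\eta)\bar x+\eta\Sigma$. Apply Lemma 5 to this simplex with $O=W$. Both volume ratios are at most $(r/\eta)^d$, so $\mathcal O(\tilde d)$ probes give $\Sigma^+\subseteq G^+$ with $G\subseteq\Sigma^+[\rho]$.

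Let $\Sigma'=(1-\eta)\Sigma^+$, with centroid $c'$. By (23), $\Sigma'\subseteq S^0_\lambda$. Using (10) and then (8),

$$S^0_\lambda-c'\subseteq8(G-G)\subseteq16\rho(\Sigma'-\Sigma')\subseteq32d\rho\,(\Sigma'-c').$$

Thus

$$\Sigma'\subseteq S^0_\lambda\subseteq\Sigma'[R].\tag{24}$$

**Step 4: exit check.** Fail unless $\Sigma'[R]\subseteq\operatorname{int}W$.

If the check passes, then $x_0\in\operatorname{int}W$, so $x_0$ minimizes $f$ on all of $X$. Moreover, $S_\lambda(f)\subseteq W$. Otherwise, a segment from $x_0$ inside $S_\lambda(f)$ would meet $\partial W$ at a point of $S^0_\lambda$, contrary to (24). Hence $S_\lambda(f)=S^0_\lambda$, and (24) becomes (7).

**Step 5: the new polar simplex.** Put $Q=X^\circ$ and $Q'=(X-c')^\circ$. Since $c'\in\Sigma[r]$, the point $u=-c'/(dr)$ lies in $X$. For every $x\in X$,

$$\frac{x-c'}{1+dr}=\frac{x+dr\,u}{1+dr}\in X.$$

Taking polars gives $Q\subseteq(1+dr)Q'$.

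By (21), (24) and (11), we have $0\in\Sigma'[20d^2rR]$. The same argument with the two centers exchanged gives $Q'\subseteq\kappa Q$, where $\kappa=1+20d^3rR$. Therefore

$$\kappa^{-1}\Pi\subseteq Q'\subseteq\kappa\,\Pi[\rho].$$

Apply Lemma 5 with $G=G^+=Q'$ and the exact polar probe. After $\mathcal O(\tilde d)$ linear oracle calls, it gives $\Pi'\subseteq Q'\subseteq\Pi'[\rho]$. Return $(\Sigma',\Pi')$.

This proves part (a) and the cost bounds.

**Proof of (b).** For each vertex $v$ of $\Sigma$,

$$f(v)-f(0)\le\tilde f(v)-\tilde f(0)+\lambda\le5\lambda,$$

so Step 1 passes. By (11),

$$S_\lambda(f)\subseteq S_{2\lambda}(\tilde f)\subseteq S_{2\tilde\lambda}(\tilde f)\subseteq\Sigma[4dR]\subseteq W.$$

Thus $S^0_\lambda=S_\lambda(f)$ and $\Sigma'\subseteq\Sigma[4dR]$. By (9), $\Sigma'[R]\subseteq\Sigma[8d^2R^2]\subseteq\operatorname{int}W$, so Step 4 passes. $\square$

## Appendix D. Proof of Theorem 2(a)

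In this appendix and the next, all agents receive the same loss, and we treat the network as one decision maker. The loss sequence is drawn independently of the algorithm. A lower bound on the average regret then holds for some fixed sequence.

*One hard function.* Let $a=1/(2\sqrt d)$, $X=[-a,a]^d$ and $\omega=a/(2d)$. Independently draw uniform signs $\sigma_i\in\{\pm1\}$ and uniform offsets $o_i\in[0,a/2]$, for $1\le i\le d$. Define the pieces $v_0=-a$ and $v_i(x)=o_i-\sigma_ix_i$, and put

$$g(x)=\max_{p\ge0,\ \sum p_i=1}\Big\{\sum_{i=0}^dp_iv_i(x)-\frac\omega2\|p\|^2\Big\}.$$

The maximizer $p(x)$ is the projection of $v(x)/\omega$ onto the probability simplex. Hence $g$ is convex and $1$-Lipschitz, its gradient is $1/\omega$-Lipschitz, and $|g|\le2a$ on $X$.

If $p_i(x)>0$, then $v_i(x)>\max_lv_l(x)-\omega$. If $p_i(x)=0$, deleting piece $i$ changes neither the value nor the gradient at $x$.

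We have $g(a\sigma)\le-a/2$. If $\sigma_ix_i\le0$ for some $i$, then $g(x)\ge-\omega/2\ge-a/4$. Call such a point *bad*. Its optimality gap is at least $a/4$.

**Claim.** A deterministic procedure with at most $Q$ queries outputs a bad point with probability at least $1/2-2Q/d$.

Call $i\ge1$ *seen* if $p_i>0$ at some query. Let run $i$ be the execution with piece $i$ deleted. It is independent of $(\sigma_i,o_i)$. It queries the same points as the true run up to and including the first query at which $i$ is seen.

At that query, there are two possibilities. The first is that $v_i$ is the strictly largest piece, which happens for at most $Q$ indices. The second is that $v_i\in(\mu-\omega,\mu]$, where $\mu$ is the largest of the other pieces. For each query of run $i$, this has probability at most $\omega/(a/2)=1/d$.

The expected number of seen indices is therefore at most $2Q$, so some $i$ is seen with probability at most $2Q/d$. The output of run $i$ satisfies $\sigma_ix_i\le0$ with probability at least $1/2$. It equals the true output unless $i$ is seen. This proves the claim.

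*The sequence.* Let $q=\min\{T,\lceil128N/d\rceil\}$ and $\theta=\min\{\omega,H/(4aq)\}$. Use an independent copy of $\theta g$ on each of $q$ blocks of $\lfloor T/q\rfloor$ rounds. Keep the last loss in any remaining rounds. Assumptions 2–4 hold, and $H_T\le4a\theta q\le H$.

If $q=T$, each decision precedes all queries to its loss, so it is bad with probability at least $1/2$.

Otherwise, call a block *heavy* if more than $Q=\lfloor d/16\rfloor$ queries are made during it. At most $16N/d\le q/8$ blocks are heavy. Fix a round, and condition on the seed and the earlier blocks. Apply the claim to the algorithm stopped when it attempts query $Q+1$ of the current block. Averaging over the conditioning, the actual decision is bad with probability at least $3/8-\Pr(\text{the block is heavy})$.

In both cases, the expected number of bad decisions is at least $\frac q4\lfloor T/q\rfloor\ge T/8$. Thus

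$$\mathbb E\,\mathbf{Regret}_d^j(T)\ge\frac{nT\theta a}{32}=\frac{nT}{32}\min\Big\{\frac1{8d^2},\frac H{4q}\Big\}.$$

Since $q\le T$, $q\le\max\{1,256N/d\}$ and $H\ge1$, this proves (19). $\square$

## Appendix E. Proof of Theorem 2(b)

We use $X=[0,1]$, which embeds in every dimension. Let $m$ be the largest nonnegative integer with

$$m\cdot16^{3\cdot6^m}\le T/H.\tag{25}$$

Then $m+1=\Omega(\Lambda(T/H))$. Put $w=\lfloor m/(4K+4)\rfloor$. If $w=0$, then $\Lambda(T/H)/K=\mathcal O(1)$, and part (a) with $d=1$ proves the claim. Assume $w\ge1$.

*A tree of scales.* Put $\gamma_l=16^{6^{m-l}}$ for $0\le l\le m$, and $\omega=1/\gamma_0$. We build a binary tree of intervals with root $[\omega,1]$. A node $[a,b]$ at depth $l$ has $b/a=\gamma_l$. For $l<m$ and $\gamma=\gamma_{l+1}$, its children are

$$[b\gamma^{-1},b]\qquad\text{and}\qquad[b\gamma^{-3},b\gamma^{-2}].$$

Distinct nodes of the same depth are more than $\omega$ apart. Each child $[a',b']$ satisfies

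$$a'b'\ge b^2\gamma^{-5}\ge2ab.\tag{26}$$

For a leaf $\alpha=[a_\alpha,b_\alpha]$, where $a_\alpha=b_\alpha/16$, define on $[0,2]$

$$\phi_\alpha(x)=\max\Big\{x^2-(b_\alpha-x)_+^2,\ \max_{\text{nodes }[a,b]\supseteq\alpha}\big[-b(a+x)\big]\Big\}.$$

The first term equals $x^2$ for $x\ge b_\alpha$ and follows the tangent $2b_\alpha x-b_\alpha^2$ for $x\le b_\alpha$. So $\phi_\alpha$ is convex and $4$-Lipschitz. It has three further properties.

1. We have $x^2-b_\alpha^2\le\phi_\alpha(x)\le x^2$.
2. On $[b_\alpha/4,b_\alpha/3]$, we have $\phi_\alpha\le-b_\alpha^2/4$. Outside $\alpha$, we have $\phi_\alpha\ge-b_\alpha^2/8$.
3. If a node $I=[a,b]$ contains $\alpha$, then the restriction of $\phi_\alpha$ to the complement of $I$ depends only on $I$.

The first two follow by substitution. For the third, $\phi_\alpha(x)=x^2$ when $x>b$. When $x<a$, the first term is at most $-7b_\alpha^2/8$, so it lies below the line of the leaf. By (26), the line of every strict descendant of $I$ is at most $-2ab\le-b(a+x)$. Only the lines of $I$ and its ancestors therefore matter.

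Now smooth and scale:

$$g_\alpha(x)=\frac18\int_x^{x+\omega}\phi_\alpha(s)\,ds,\qquad g_0(x)=\frac18\int_x^{x+\omega}s^2\,ds,\qquad \delta_\alpha=\frac{\omega b_\alpha^2}8 .$$

These functions satisfy Assumptions 3 and 4 with constants $1$. We have $|g_\alpha-g_0|\le\delta_\alpha$ and $\omega^3/8\le\delta_\alpha\le1/8$.

Say that $x$ *hits* a node if $[x,x+\omega]$ meets it. A point hits at most one node of each depth. Since $\omega\le b_\alpha/16$, property 2 shows that a point that does not hit $\alpha$ has optimality gap at least $\delta_\alpha/8$ for $g_\alpha$.

*Few queries miss most leaves.* Let $\alpha$ be a uniform leaf, and consider a deterministic procedure that queries $g_\alpha$. Maintain a disclosed node $I$, initially the root. After a query at $x$, replace $I$ by its child containing $\alpha$ for as long as $x$ hits $I$ and $I$ is not a leaf.

By property 3, the final $I$ determines the reply. Given everything disclosed, $\alpha$ remains uniform among the leaves below $I$. Each replacement picks a uniform child, and $x$ hits at most one child. Hence a query causes at most two replacements in conditional expectation.

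Hitting $\alpha$ requires $m$ replacements in total. By Markov's inequality, a procedure with at most $m/4$ queries never hits $\alpha$ for at least half of the leaves.

*The sequence.* Form $q=\lfloor T/w\rfloor$ blocks of $w$ rounds, and put $\mu=H/(8q)$. Since $q\ge T/m$, inequality (25) gives $\mu\le\omega^3/8\le\delta_\alpha$ for every leaf.

Independently in each block, use $g_\alpha$ with probability $2^{-m}\mu/\delta_\alpha$, and use $g_0$ with the remaining probability. Assign cost $\delta_\alpha$ or $0$ to the block, respectively. Its expected cost is $\mu$. Once the accumulated cost exceeds $H/4$, use $g_0$ in all later blocks. Use $g_0$ in any remaining rounds as well.

The total cost is at most $H/4+1/8\le H/2$, so $H_T\le H$ always. By Markov's inequality, each block begins before the stopping rule has acted with probability at least $1/2$.

Condition on this event, on the earlier blocks and on the seed. Count the decisions of agent $j$ as additional queries. The block then contains at most $w(K+1)\le m/4$ queries. For at least half of the leaves $\alpha$, every decision in the block misses $\alpha$ when the loss is $g_\alpha$. Each such leaf contributes at least

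$$\frac{2^{-m}\mu}{\delta_\alpha}\cdot\frac{nw\delta_\alpha}8=\frac{2^{-m}\mu nw}8$$

to the conditional expected regret. Summing over these leaves and over the blocks,

$$\mathbb E\,\mathbf{Regret}_d^j(T)\ge q\cdot\frac12\cdot\frac{\mu nw}{16}=\frac{nHw}{256}.$$

Since $w\ge1$, we have $w=\Omega(1+\Lambda(T/H)/K)$, which proves (20). $\square$

## References

[1] W. Zhang, Y. Shi, B. Zhang, and D. Yuan, "Improved dynamic regret of distributed online multiple Frank-Wolfe convex optimization," arXiv:2305.12957, 2023.

[2] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Operations Research*, vol. 63, 2015.

[3] E. Hazan and S. Kale, "Projection-free online learning," in *Proc. ICML*, 2012.

[4] D. S. Kalhan, A. S. Bedi, A. Koppel, K. Rajawat, H. Hassani, A. K. Gupta, and A. Banerjee, "Dynamic online learning via Frank-Wolfe algorithm," *IEEE Trans. Signal Processing*, vol. 69, 2021.

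[5] Y. Wan, L. Zhang, and M. Song, "Improved dynamic regret for online Frank-Wolfe," in *Proc. COLT*, 2023.

[6] W. Zhang, Y. Shi, B. Zhang, and D. Yuan, "Dynamic regret of distributed online Frank-Wolfe convex optimization," arXiv:2302.00663, 2023.

[7] T. Kamijima, N. Marumo, and A. Takeda, "Accelerated proximal gradient method for non-strongly convex time-varying optimization," arXiv:2610.11425, 2026.

[8] V. Aggarwal, "Sharp oracle-regret tradeoffs for projection-free online convex optimization," arXiv:2610.00254, 2026.

[9] P. Zhao and L. Zhang, "Improved analysis for dynamic regret of strongly convex and smooth functions," in *Proc. L4DC*, 2021.

[10] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] A. Yu. Levin, "On an algorithm for the minimization of convex functions," *Soviet Math. Doklady*, vol. 6, 1965.

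[13] D. J. Newman, "Location of the maximum on unimodal surfaces," *J. ACM*, vol. 12, 1965.

[14] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, 1960.

[15] H. W. Lenstra, Jr., "Integer programming with a fixed number of variables," *Math. Oper. Res.*, vol. 8, 1983.

[16] U. Betke and M. Henk, "Approximating the volume of convex bodies," *Discrete Comput. Geom.*, vol. 10, 1993.

[17] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[18] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, 1994.

[19] J. L. Bentley and A. C.-C. Yao, "An almost optimal algorithm for unbounded searching," *Inf. Process. Lett.*, vol. 5, 1976.

[20] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. FOCS*, 2003.

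[21] G. Braun, C. Guzmán, and S. Pokutta, "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[22] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.
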